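# Lower bounds for the alternating linearization bundle method on nonlinear multicommodity flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct planar networks with $m$ arcs and Kleinrock delays on which the alternating linearization bundle method solves exponentially many subproblems before its relative gap drops below a tolerance of order $m^{-2}$. This holds for all stepsize sequences if the bundle keeps its first cut, and for all cut selection rules if the stepsize grows by bounded factors. We assume exact subproblem solutions, the standard starting point, and an oracle that breaks ties in favor of fewer arcs. On the same networks $O(m^2)$ iterations suffice without alternation, or with a separate stepsize for each arc. On a second family, with a fixed small tolerance and the first cut kept, the work under the best stepsizes is of the order of the squared capacity ratio.

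## 1 Introduction

We give worst-case examples for the alternating linearization (AL for short) bundle method of Kiwiel [11], applied to the multicommodity flow problem

$$f_*:=\min\Big\{f(y):=\sum_{j=1}^m\varphi(y_j/c_j):\ y\in Y\Big\}.\tag{1.1}$$

Here $c_j>0$ are the arc capacities, and $Y$ is the convex hull of the total flows obtained by sending each commodity along one simple path. Kleinrock's delay is $\varphi(\rho):=\rho/(1-\rho)$ on $[0,1)$, extended by $\varphi(\rho):=\rho$ for $\rho<0$ and $\varphi(\rho):=\infty$ for $\rho\ge1$.

The dual problem is to minimize $\theta:=\sigma+\pi$, where $\sigma:=f^*$ and $\pi(u):=\max_{y\in Y}-\langle u,y\rangle$. A shortest path oracle returns a maximizing flow, which we call a *cut*. Given a model $\check\pi\le\pi$ built from cuts, a prox center $\hat u$ and a stepsize $t>0$, a proximal bundle method solves

$$\min_u\ \sigma(u)+\check\pi(u)+\tfrac1{2t}|u-\hat u|^2.\tag{1.2}$$

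The AL method solves two simpler problems instead, linearizing $\sigma$ in the first and $\check\pi$ in the second. We call this pair of solves a *pass*. The method stops when

$$\gamma_{\rm rel}:=(f_{\rm up}-f_{\rm low})/\max\{f_{\rm low},1\}\le\varepsilon,\tag{1.3}$$

where $f_{\rm up}$ is the least cost of the feasible flows found and $-f_{\rm low}$ is the least value of $\theta$ found.

In [11], convergence is proved without a rate, and the method is faster than the analytic center method of [1] on most test problems. Its stepsize procedure is presented there as open to improvement. We ask how much a better procedure could achieve.

Throughout, the subproblems are solved exactly, the starting point is that of [11], and the oracle prefers paths with fewer arcs in case of ties. Let $R:=\max_jc_j/\min_jc_j$. For a fixed descent parameter $\kappa$ and cutting-plane models, we prove the following (Theorem 4.4 and Corollary 5.2).

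- On a family of planar networks, a tolerance of order $m^{-2}$ requires $\Omega(2^{m/6}/m)$ passes. If the first cut is kept, as it is with unlimited memory, this holds even for stepsizes chosen with knowledge of the solution. If the stepsize at most doubles at each step, as in [11], it holds for any selection and aggregation of cuts. No cut uses more than half of any capacity.
- On the same networks, $O(m^2)$ iterations suffice if (1.2) is solved without alternation, with a suitable constant $t$. They also suffice for AL with the stepsize $8/c_j^2$ on arc $j$.
- On a second family, with the first cut kept and a fixed small tolerance, the best stepsize sequence needs $\Theta(R^2)$ passes. A constant stepsize attains this order. The values $\kappa=0.1$ and $\varepsilon=10^{-5}$ of [11] are covered.

In our examples $\theta$ has a narrow valley along which the prices of large and small arcs must rise in proportion. A small stepsize hardly changes the prices of the small arcs. Because of the alternation, a large stepsize hardly changes the flows on the large arcs, and hence their prices. The main point of the proof is that the descent test prevents the method from moving the two groups in turn.

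As for earlier work, upper bounds for bundle methods without alternation are given in [3, 10] and, for composite objectives, in [13]. An $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ bound under quadratic growth is proved in [4] for a multi-block version of the AL method of [12].

The closest lower bounds concern Douglas–Rachford splitting, to which AL reduces if the model is exact and every step is accepted. Sublinear examples appear in [2]. Giselsson and Boyd [7] find the exact linear rate for each constant stepsize when one function has condition number $\chi$. Their best parameters give an iteration count of order $\sqrt\chi$, and they recommend diagonal scaling. These results involve neither a bundle nor a descent test. Our bounds hold on a single instance for varying stepsizes, and $R^2$ is of the order of the local condition number of $\sigma$ itself. We know of no earlier superpolynomial lower bound for AL on flow problems. Chains of doubling gadgets, which our networks resemble, are familiar from reductions to multicommodity flow [8].

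Section 2 restates the method and Sect. 3 describes the networks. The lower bounds are derived in Sect. 4 and the upper bounds in Sect. 5. In Sect. 6 we compare our assumptions with the implementation of [11].

## 2 The method in terms of arc loads

We measure flows by the *loads* $y_j/c_j$ and prices by $x_j:=c_ju_j$. This preserves inner products between flows and prices, and we keep the symbols $Y$, $\pi$, $\theta$ for the rescaled objects. Thus $\theta=\Phi^*+\pi$, where $\Phi(a):=\sum_j\varphi(a_j)$ and $\varphi^*(\xi)=(\sqrt\xi-1)^2$ on its domain $[1,\infty)$. Let

$$\|d\|^2:=\sum_jc_j^2d_j^2,\qquad E(b,x):=\pi(x)+\langle b,x\rangle .$$

For $b\in Y$, $E(b,x)\ge0$ is the linearization error of $b$ at $x$.

A model has the form $\check\pi(x)=\max_{b\in\check Y}-\langle b,x\rangle$ for a compact convex *bundle set* $\check Y\subset Y$. It is a *cutting-plane model* if $\check Y$ lies in the convex hull of the cuts returned so far. For a prox center $\hat x$, put

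$$W_t(a,b):=\theta(\hat x)+\Phi(a)+\langle\hat x,b-a\rangle+\tfrac t2\|a-b\|^2.\tag{2.1}$$

The Fenchel dual of (1.2) is to minimize $W_t$ over $\mathbb R^m\times\check Y$. The duals of the two AL subproblems minimize $W_t$ in $b$ and in $a$, respectively. In the notation of [11], $a$ and $b$ are the loads of $p_\sigma^k$ and $-p_\pi^k$.

**Algorithm 2.1**

**Step 0** (Start). Choose $\kappa\in(0,1)$ and $t>0$. Set $a:=\frac14\mathbf 1$ and $\hat x:=x^\circ:=\frac{16}9\mathbf 1=\nabla\Phi(a)$. Get a cut $g$ at $\hat x$ and set $b:=g$.

**Step 1** (Model). Choose a bundle set $\check Y$ containing $b$ and $g$.

**Step 2** ($\pi$-subproblem). Set $b:=\arg\min_{\check Y}W_t(a,\cdot)$.

**Step 3** ($\sigma$-subproblem). Set $a:=\arg\min W_t(\cdot,b)$. Define the trial point and the predicted descent by

$$x_j:=\hat x_j+tc_j^2(b_j-a_j)\ \text{ for all }j,\qquad v:=\theta(\hat x)-\Phi^*(x)+\langle b,x\rangle.\tag{2.2}$$

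**Step 4** (Optional loop). If desired, return to Step 2.

**Step 5** (Descent test). Get a cut $g$ at $x$. If $\theta(x)\le\theta(\hat x)-\kappa v$, set $\hat x:=x$ and choose any $t>0$ (descent step). Otherwise keep $\hat x$, and keep or decrease $t$ (null step). Go to Step 1.

This is [11, Alg. 2.1] for an exact oracle, in which case its noise attenuation step is never active. We allow any rule for the loops of [11, Sect. 4.1] and impose no positive lower bound on the stepsizes.

A pass is one execution of Steps 2 and 3. The descent steps divide the passes into *series*. Within a series, $\hat x$ is fixed and $t$ does not increase. We write $\hat a$ for the value of $a$ at the start of the current series, and $a^-,b^-$ for the values of $a,b$ at the start of the current pass.

**Lemma 2.2.** *The following hold at each pass.*

(1) *We have $x=\nabla\Phi(a)$ and $\hat x=\nabla\Phi(\hat a)$. Each $a_j$ lies between $b_j$ and $\hat a_j$.*

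(2) *For all $a'$ and all $b'\in Y$, $W_t(a',b')\ge E(b',\hat x)+\frac t2\|a'-b'\|^2$, with equality if $a'=\hat a$.*

(3) *We have $\theta(\hat x)-\theta(x)=v-E(b,x)$ and*
$$v=\theta(\hat x)+\Phi(a)+\langle x,b-a\rangle=W_t(a,b)+\tfrac t2\|a-b\|^2\ge E(b,\hat x)+t\|a-b\|^2 .$$
*In particular $v\ge0$, and $E(b,x)\le v$ at a descent step.*

(4) *For each $b'\in\check Y$,*
$$\|b-b'\|^2\le\|a^--b'\|^2+\tfrac2t\langle\hat x,b'-b\rangle,\tag{2.3}$$
$$\|a-b'\|^2\le\|a^--b'\|^2+\tfrac2t\,[\Phi(b')+\theta(\hat x)].\tag{2.4}$$

(5) *$W_t(a,b)\le W_t(a^-,b^-)-\frac t2\|a-a^-\|^2-\frac t2\|b-b^-\|^2$.*

**Proof.** (1) The equality $x=\nabla\Phi(a)$ is the optimality condition of Step 3, and the center inherits it. Hence $\varphi'(a_j)-\varphi'(\hat a_j)=tc_j^2(b_j-a_j)$. Since $\varphi'$ is nondecreasing, $a_j$ cannot lie strictly above, or strictly below, both $b_j$ and $\hat a_j$.

(2) The two sides differ by the Fenchel gap $\Phi(a')+\Phi^*(\hat x)-\langle\hat x,a'\rangle$.

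(3) The first equality is the definition of $v$. For the rest, use $\Phi^*(x)=\langle x,a\rangle-\Phi(a)$, (2.2) and assertion (2).

(4) In each argument, $W_t$ is strongly convex with modulus $t$ for $\|\cdot\|$. Thus $W_t(a^-,b')\ge W_t(a^-,b)+\frac t2\|b-b'\|^2$, which gives (2.3). Similarly, since $W_t(a,b)\ge0$,
$$\tfrac t2\|a-b'\|^2\le W_t(b',b)=\theta(\hat x)+\Phi(b')+\langle\hat x,b-b'\rangle+\tfrac t2\|b-b'\|^2 .$$
Inserting (2.3) yields (2.4).

(5) Apply strong convexity at Steps 2 and 3, noting that $b^-\in\check Y$. ∎

## 3 Ring networks

### 3.1 The construction

Fix integers $B\ge2$ and $L\ge1$ with $B^L\ge4$, and let

$$\delta:=\min\{\kappa,0.1\}/32\le1/320.$$

The network $\mathcal N(B,L)$ has nodes $(j,i)$, where $j=0{:}L$ and $i$ is taken modulo $B+1$. Its arcs are of two kinds.

- *Ring* $j$, for $j=0{:}L$, consists of the arcs $(j,i)\to(j,i+(-1)^j)$. Each has capacity $c_j:=B^{-j}$.
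- The *spokes* of layer $j$, for $j=1{:}L$, are the arcs $(j,i)\to(j-1,i)$. Each has capacity $c_j$.

Drawing the rings as concentric circles shows that the network is planar. It has $m=(B+1)(2L+1)$ arcs and capacity ratio $R=B^L$. The commodities are also of two kinds.

- For $j=1{:}L$ and each $i$, a commodity of *layer* $j$ sends $c_j/4$ from $(j,i)$ to $(j-1,i+(-1)^j)$.
- For each arc of rings $0$ and $L$, a *local* commodity goes from its tail to its head. Its demand is $c_0/8$ on ring $0$ and $(\frac18+\delta)c_L$ on ring $L$.

A local commodity has only one simple path. A commodity of layer $j$ uses $\ell\in\{0,\dots,B\}$ arcs of ring $j$, then a spoke, and then $(\ell-1)\bmod(B+1)$ arcs of ring $j-1$. We call $\ell=1$ its *direct route* and $\ell=0$ its *detour*.

### 3.2 Reduction to one variable per ring

Call a vector *symmetric* if it is constant on each ring and on each layer of spokes. Consider positive symmetric prices, with value $x_j$ on ring $j$. Routes with $\ell\ge2$ are then longer than the direct route. Apart from the spoke, the direct route has length $x_j/c_j$ and the detour has length $Bx_{j-1}/c_{j-1}=x_{j-1}/c_j$. So the oracle routes all of layer $j$ directly if $x_j\le x_{j-1}$, and all of it on detours otherwise.

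In the first case layer $j$ adds the load $\frac14$ to ring $j$. In the second it adds the load $\frac14$ to ring $j-1$. In both cases its spokes have load $\frac14$. Hence the convex hull of the cuts available at symmetric prices has the ring loads

$$P:=\Big\{\tfrac14\mathbf 1+\delta e_L+\sum_{j=1}^Lq_j(e_{j-1}-e_j):\ |q_j|\le\tfrac18\Big\}\subset[0,\tfrac12]^{L+1},\tag{3.1}$$

where $e_0,\dots,e_L$ are the unit vectors. We identify points of $P$ with the corresponding symmetric load vectors. The parameters of $b\in P$ are

$$q_j=\sum_{i<j}\big(b_i-\tfrac14\big).\tag{3.2}$$

At $x^\circ$ all layers are routed directly, so the first cut is

$$z:=\tfrac14\mathbf 1-\tfrac18e_0+\big(\tfrac18+\delta\big)e_L.\tag{3.3}$$

On $\mathcal N(B,L)$ we consider only runs with $\check Y\subset P$ at every pass. By the next lemma this includes all cutting-plane models. It also includes the *complete model* $\check Y=P$, which contains from the outset every cut that the run could generate.

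**Lemma 3.1.** *As long as $\check Y\subset P$, all iterates are symmetric and all cuts lie in $P$. The ring components form a run of Algorithm 2.1 in $\mathbb R^{L+1}$ with $c_j=B^{-j}$ and $Y=P$. If $\theta$ is the dual objective of this reduced problem, then the dual objective of the network equals $(B+1)(\theta-L/3)$ at all symmetric prices with spoke prices $\frac{16}9$. These include all the trial points.*

**Proof.** Step 3 is separable, so symmetry is preserved by induction, and the cuts lie in $P$. On the spokes $b_j=\hat a_j=\frac14$, so $a_j=\frac14$ and $x_j=\frac{16}9$ by Lemma 2.2(1). Each spoke therefore contributes $\varphi^*(\frac{16}9)-\frac49=-\frac13$ to the dual objective, and nothing to $W_t$ or $v$. Each ring component occurs $B+1$ times, which affects neither the minimizers nor the descent test. ∎

### 3.3 The initial level set

Until the end of Sect. 4 we work with the reduced problem, in which $c_0=1$ and $c_L=1/R$. Define

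$$\tau(x):=\sum_{j=1}^L|x_j-x_{j-1}|,\qquad h(x):=x_L-\tfrac{16}9 .$$

By (3.1), $\pi(x)=-\frac14\sum_jx_j-\delta x_L+\frac18\tau(x)$. Hence, for $b\in P$ and $x\ge\mathbf 1$,

$$E(b,x)=\tfrac18\tau(x)+\sum_{j=1}^Lq_j(x_{j-1}-x_j),\tag{3.4}$$

$$\theta(x)-\theta(x^\circ)=\tfrac34\sum_{j=0}^L\big(\sqrt{x_j}-\tfrac43\big)^2+\tfrac18\tau(x)-\delta h(x).\tag{3.5}$$

Moreover, $-\theta(x^\circ)=\frac{L+1}3+\frac{16}9\delta$. All centers lie in the level set $S:=\{x:\theta(x)\le\theta(x^\circ)\}$, so

$$\Phi(z)+\theta(\hat x)\le\varphi(\tfrac18)+\varphi(\tfrac38+\delta)-\tfrac23<\tfrac1{10}.\tag{3.6}$$

**Lemma 3.2.** *Let $x=\nabla\Phi(a)\in S$. Then:*

(1) *$h(x)\ge0$, $\tau(x)\le8\delta h(x)$ and $\theta(x^\circ)-\theta(x)\le\delta h(x)$.*

(2) *$\sum_j|a_j-\frac14|\le\frac1{100}$.*

(3) *Each $x_j$ lies in the interval $\{\xi:|\sqrt\xi-\frac43|\le\frac1{80}\}$, on which $\frac15\le(\varphi^*)''\le\frac14$, and $a_j=(\varphi^*)'(x_j)$.*

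**Proof.** Assertion (1) follows from (3.5). Let $\zeta_j:=\sqrt{x_j}-\frac43$ and $Z:=\sum_j|\zeta_j|$. We have $x_j-\frac{16}9=\zeta_j^2+\frac83\zeta_j$, and $x_L$ exceeds the mean of the $x_j$ by at most $\tau(x)$. Since $\delta\le\frac18$, (3.5) gives

$$\tfrac34\sum_j\zeta_j^2\le\frac{\delta}{L+1}\Big(\sum_j\zeta_j^2+\tfrac83Z\Big).$$

With $\sum_j\zeta_j^2\ge Z^2/(L+1)$ this yields $(\frac34-\frac\delta2)Z^2\le\frac83\delta Z$, so $Z\le4\delta\le\frac1{80}$. In particular $x_j>1$, and (3) follows from $(\varphi^*)''(\xi)=\frac12\xi^{-3/2}$. Finally, $a_j-\frac14=\frac34\zeta_j/\sqrt{x_j}$ gives $\sum_j|a_j-\frac14|\le3\delta<\frac1{100}$. ∎

## 4 Slow convergence

By Lemma 3.2(1), the dual objective can improve only as fast as the price of ring $L$ rises. We therefore study the *advance* $s:=x_L-\hat x_L$ of a pass. Let $v^-$ be the predicted descent of the pass that produced the current center, with $v^-:=0$ in the first series. We call a pass *aligned* if

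$$x\in S,\qquad s>v^-,\qquad\tau(\hat x)+\tau(x)\le\tfrac23s.\tag{4.1}$$

An aligned pass raises the prices of all rings by comparable amounts. Our first lemma says that any other descent step advances by at most a multiple of the predicted descents.

**Lemma 4.1.** *A pass that yields a descent step with $s>30v+v^-$ is aligned.*

**Proof.** Only the last condition of (4.1) needs proof. Let $T:=tc_L^2$ and $d:=\sum_{j<L}|a_j-b_j|$. We have $s=T(b_L-a_L)$ and $\sum_{j<L}c_j^{-2}\le c_L^{-2}/3$. So Lemma 2.2(3) and the Cauchy–Schwarz inequality give

$$v\ge t\|a-b\|^2\ge3Td^2+s^2/T\ge3sd.$$

Thus $d<\frac1{90}$. By (3.2) and Lemma 3.2(2), $|q_j|\le\frac1{90}+\frac1{100}<\frac1{40}$ for all $j$. Hence $E(b,\cdot)\ge\tau(\cdot)/10$ by (3.4). Both $E(b,\hat x)$ and $E(b,x)$ are at most $v$ by Lemma 2.2(3), so $\tau(\hat x)+\tau(x)\le20v\le\frac23s$. ∎

To bound the advance of aligned passes, we assume one of the following conditions. Each comes with a number $K$.

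- **(H1)** The first cut $z$ belongs to $\check Y$ at every pass. Here $K:=R$.
- **(H2)** The first bundle set is $\{z\}$, and no descent step increases $t$ by more than a factor $\Gamma\ge1$. Here $K:=R/\sqrt\Gamma$.
- **(H3)** Either $\check Y=P$ at every pass, or $L=1$ and (H1) holds. Here $K:=R^2$.

Conditions (H1) and (H3) place no restriction on the stepsizes. The first part of (H2) holds for every cutting-plane model.

**Lemma 4.2.** *Assume (H1), (H2) or (H3). If the $\nu$th pass of a series is aligned, then $s\le10\nu/K$.*

**Proof.** Let $a^i,b^i,t_i$ denote the results and the stepsize of the $i$th pass of the series, with $a^0=\hat a$. We omit the index when $i=\nu$. By (4.1), $s>0$ and $x_j-\hat x_j\in[\frac13s,\frac53s]$ for all $j$. Hence Lemma 3.2(3) gives

$$\tfrac1{15}s\le a_j-\hat a_j\le\tfrac5{12}s\ \text{ for all }j,\qquad a_L-\hat a_L\le\tfrac14s.\tag{4.2}$$

Further, $b_L-a_L\le\frac18+\delta+\frac1{100}<\frac17$ and $s=t(b_L-a_L)/R^2$. Therefore

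$$t_i\ge t\ge7sR^2\quad\text{for }i=1{:}\nu.\tag{4.3}$$

*Case (H1).* We have $\|a-z\|^2-\|\hat a-z\|^2\ge2\sum_jc_j^2(\hat a_j-z_j)(a_j-\hat a_j)$. By (3.3), the last sum equals

$$\tfrac18(a_0-\hat a_0)-R^{-2}\big(\tfrac18+\delta\big)(a_L-\hat a_L)+\sum_jc_j^2\big(\hat a_j-\tfrac14\big)(a_j-\hat a_j).$$

Using (4.2), Lemma 3.2(2) and $R\ge4$, we obtain

$$\|a-z\|^2-\|\hat a-z\|^2\ge2s\big(\tfrac1{120}-\tfrac1{448}-\tfrac1{240}\big)\ge\tfrac{s}{300}.$$

On the other hand, we may sum (2.4) with $b'=z$ over the $\nu$ passes. By (3.6) and (4.3), the left side is at most $\nu/(5t)\le\nu/(35sR^2)$. Thus $s\le3\sqrt\nu/R$.

*Case (H2).* Suppose first that the series is not the first one. Let $\hat b$ and $t^-$ be the values of $b$ and $t$ at the pass that produced $\hat x$. Lemma 2.2(3) for that pass gives $E(\hat b,\hat x)\le v^-$ and $t^-\|\hat a-\hat b\|^2\le v^-$. Since $t_1\le\Gamma t^-$ and $v^-<s$, Lemma 2.2(2) yields

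$$W_{t_1}(\hat a,\hat b)=E(\hat b,\hat x)+\tfrac{t_1}2\|\hat a-\hat b\|^2\le\tfrac32\Gamma s.$$

Now $W_t$ is nonnegative and nondecreasing in $t$. So Lemma 2.2(5) gives $t\sum_i\|a^i-a^{i-1}\|^2\le3\Gamma s$. By (4.2), the Cauchy–Schwarz inequality and (4.3),

$$(s/15)^2\le\|a-\hat a\|^2\le3\nu\Gamma s/t\le3\nu\Gamma/(7R^2).$$

Hence $s\le10\sqrt{\nu\Gamma}/R$.

In the first series $b^1=z$, and $W_{t_1}(a^1,z)\le W_{t_1}(z,z)<\frac1{10}$ by (3.6). Applying Lemma 2.2(5) to passes $2,\dots,\nu$ in the same way, we get $\|b-z\|^2\le\nu/(5t)$. But $x_0>\hat x_0$ implies $b_0>a_0>\hat a_0=\frac14$, whereas $z_0=\frac18$. So $\frac1{64}\le\nu/(35sR^2)$, and $s\le2\nu/R^2\le10\nu/K$.

*Case (H3).* For $\mu\ge0$ define

$$Q_\mu(a'):=\sum_{j<L}c_j^2(a'_j-\hat a_j)^2+2\mu(a'_0-\hat a_0).$$

Call $\mu$ *available* if some point $b'$, common to all bundle sets of the series, satisfies $b'_0=\hat a_0-\mu$ and $b'_j=\hat a_j$ for $0<j<L$. In that case

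$$\|a'-b'\|^2=Q_\mu(a')+\mu^2+R^{-2}(a'_L-b'_L)^2\quad\text{for all }a'.$$

By Lemmas 2.2(1) and 3.2(2), $a^{i-1}_L$ lies in $[\frac18+\delta,\frac38+\delta]$, and so does $b'_L$. By (3.1) and (4.1), $\langle\hat x,b'-b^i\rangle\le\tau(\hat x)/4\le s/6$. Therefore (2.3) and (4.3) give, for available $\mu$,

$$Q_\mu(b^i)\le Q_\mu(a^{i-1})+\frac1{16R^2}+\frac1{21R^2}\le Q_\mu(a^{i-1})+\frac1{9R^2}.\tag{4.4}$$

Moreover, by Lemma 2.2(1),

$$Q_\mu(a^i)\le Q_\mu(b^i)\quad\text{if }\mu=0\text{ or }b_0^i\ge\hat a_0.\tag{4.5}$$

We claim that for some $\mu\ge\frac19$,

$$Q_\mu(a^i)\le i/(9R^2)\quad\text{for }i=0{:}\nu.\tag{4.6}$$

We use induction on $i$, starting from $Q_\mu(a^0)=0$. For an available $\mu$, (4.4) and (4.5) settle the induction step unless $b_0^i<\hat a_0$. In that remaining case $b_0^i\le a_0^i\le\hat a_0$, and we argue as follows.

- If $\check Y=P$, then $\mu=0$ and $\mu=\frac19$ are both available. Indeed, the required parameters $q_j=\sum_{l<j}(\hat a_l-\frac14)-\mu$ satisfy $|q_j|\le\frac1{100}+\frac19<\frac18$. For $\mu=0$, (4.4) and (4.5) give $Q_0(a^i)\le i/(9R^2)$ for all $i$. For $\mu=\frac19$, the remaining case follows from $Q_\mu(a^i)\le Q_0(a^i)$.
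- If $L=1$ and (H1) holds, then $b'=z$ makes $\mu:=\hat a_0-\frac18\ge\frac19$ available. In the remaining case $\frac18\le a_0^i\le\hat a_0$, so $Q_\mu(a^i)=(a_0^i-\frac18)^2-\mu^2\le0$.

This proves (4.6). With (4.2) it gives $\frac29\cdot\frac s{15}\le\nu/(9R^2)$, so $s\le8\nu/R^2$. ∎

The descent test now lets us charge the steps that are not aligned to those that are.

**Lemma 4.3.** *Assume (H1), (H2) or (H3). The trial point $x$ of the $N$th pass of the run satisfies $\theta(x^\circ)-\theta(x)\le400\,\delta N/K$.*

**Proof.** Let $H:=h(\hat x)$, which is the sum of the advances of all earlier descent steps. Let $V$ be the sum of their predicted descents. The descent test and Lemma 3.2(1) give

$$\kappa V\le\theta(x^\circ)-\theta(\hat x)\le\delta H,$$

so $V\le H/32$. By Lemmas 4.1 and 4.2, a descent step that ends a series of $\nu$ passes has $s\le30v+v^-+10\nu/K$. Summing these bounds yields $H\le31V+10N/K$. Hence $H\le320N/K$.

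Now consider the $N$th pass, which need not give a descent step. We may assume that $x\in S$. If $s>H/4$, then $s>V\ge v^-$, and Lemma 3.2(1) gives

$$\tau(\hat x)+\tau(x)\le8\delta(2H+s)\le72\,\delta s\le\tfrac23s.$$

The pass is then aligned, and $s\le10N/K$. Otherwise $s\le H/4\le80N/K$. In both cases $h(x)=H+s\le400N/K$, and Lemma 3.2(1) completes the proof. ∎

Our main result concerns the tolerance

$$\varepsilon_L:=\frac{25\,\delta^2}{4(L+1)(2L+1)}.$$

For $\kappa\ge0.1$ it equals $2^{-14}/[(L+1)(2L+1)]$, and then $\varepsilon_1>10^{-5}$.

**Theorem 4.4.** *Run Algorithm 2.1 on $\mathcal N(B,L)$ with an oracle that prefers paths with fewer arcs. Use cutting-plane models or, more generally, bundle sets contained in $P$. Assume (H1), (H2) or (H3), with $K=R$, $R/\sqrt\Gamma$ or $R^2$, respectively. Then $\gamma_{\rm rel}>\varepsilon_L$ after $N$ passes whenever*

$$N\le\frac{\delta K}{2000\,(L+1)}.$$

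**Proof.** Let $\rho:=\frac14+\delta/(L+1)$ and $x^*:=\varphi'(\rho)\mathbf 1$. Then $-\theta(x^*)=(L+1)\varphi(\rho)$. Since $\varphi''\ge\frac{128}{27}$ on $[\frac14,1)$,

$$\theta(x^\circ)-\theta(x^*)=(L+1)\big[\varphi(\rho)-\varphi(\tfrac14)-\varphi'(\tfrac14)(\rho-\tfrac14)\big]\ge\frac{64}{27}\cdot\frac{\delta^2}{L+1}.$$

By Lemma 4.3, none of the first $N$ trial points improves on $\theta(x^\circ)$ by more than $\delta^2/[5(L+1)]$. Lemma 3.1 and weak duality give $f_*\ge(B+1)(L/3-\theta(x^*))$. Hence

$$f_{\rm up}-f_{\rm low}\ge f_*-f_{\rm low}\ge(B+1)\Big(\frac{64}{27}-\frac15\Big)\frac{\delta^2}{L+1}\ge\frac{2.17\,m\,\delta^2}{(L+1)(2L+1)}.$$

The value of $\theta(x^\circ)$ also shows that

$$1<\tfrac m3\le f_{\rm low}\le(B+1)\big(\tfrac{2L+1}3+2\delta\big)\le1.01\,\tfrac m3 .$$

Since $3\cdot2.17/1.01>25/4$, we get $\gamma_{\rm rel}>\varepsilon_L$. ∎

## 5 Upper bounds and modifications

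We return to a general network with $m$ arcs and compare three methods. None of them uses the loop of Step 4.

- **(A) Constant stepsize.** This is Algorithm 2.1 with $t\equiv8/\min_jc_j^2$. Let $\Lambda:=2mR^2$.
- **(B) Arcwise stepsizes.** This is AL with the prox term $\frac1{16}\sum_jc_j^2(u_j-\hat u_j)^2$. Let $\Lambda:=2m$.
- **(C) No alternation.** Here $(a,b)$ minimizes $W_t$ jointly over $\mathbb R^m\times\check Y$, so that (1.2) is solved exactly. The stepsize is any constant $t\ge8/\min_jc_j^2$. Let $\Lambda:=32m$.

Method (B) is a diagonal scaling in the spirit of [7]. Its $\sigma$-subproblem is still separable, and for polyhedral models its $\pi$-subproblem is still a QP. The following proof uses the standard null step recursion of [3, 10], read as a conditional gradient step as in [5], and a potential like that of [4].

**Theorem 5.1.** *Suppose all bundle sets lie in $[0,\frac12]^m$. For each of the methods (A), (B) and (C), the feasible load $b$ and the center $\hat x$ of iteration $k+1$, $k\ge1$, satisfy*

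$$\Phi(b)+\theta(\hat x)\le\frac{648\,\Lambda}{\kappa^2(1-\kappa)^2\,k}.$$

**Proof.** In terms of loads, (B) is (A) with all $c_j$ replaced by $1$, so it suffices to treat (A) and (C). In both methods $a$ minimizes $W_t(\cdot,b)$. Hence Lemma 2.2(1)–(3) holds, and $a\in[0,\frac12]^m$ by induction.

Put $w:=W_t(a,b)$, so that $\frac t2\|a-b\|^2\le w\le v\le2w$. Since $\varphi''\le16$ on $[0,\frac12]$ and $tc_j^2\ge8$, Lemma 2.2(3) gives

$$\Phi(b)+\theta(\hat x)=v+\Phi(b)-\Phi(a)-\langle x,b-a\rangle\le v+t\|a-b\|^2\le4w.\tag{5.1}$$

At the first iteration of a series, $\check Y$ contains the cut $g$ obtained at $\hat x$, and $E(g,\hat x)=0$. For (A) this gives $w\le W_t(\hat a,g)=\frac t2\|\hat a-g\|^2\le\Lambda/2$. For (C) it gives $w\le W_t(g,g)=\Phi(g)-\Phi(\hat a)-\langle\hat x,g-\hat a\rangle\le2m\le\Lambda/2$.

Mark the quantities of the next iteration by $+$. At a null step with new cut $g$, the direction $d:=g-b$ satisfies $\langle x,d\rangle=-E(b,x)\le-(1-\kappa)w$. Let $0\le\mu\le\frac12$. For (A) we have $w^+\le W_t(a,b+\mu d)$ and $t\|d\|^2\le\Lambda$. For (C) we have

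$$w^+\le W_t(a+\mu d,\,b+\mu d)=w+\Phi(a+\mu d)-\Phi(a),$$

where $|d|^2\le m/4$ and $\varphi'$ has Lipschitz constant $128$ on $(-\infty,\frac34]$. In both cases $w^+\le w-\mu(1-\kappa)w+\Lambda\mu^2/2$. If $w\le\Lambda/2$, we may take $\mu:=(1-\kappa)w/\Lambda$ to get

$$w^+\le w-(1-\kappa)^2w^2/(2\Lambda).\tag{5.2}$$

By induction, $w\le\Lambda/2$ at all iterations.

Let $\Psi:=w+\frac2\kappa[\theta(\hat x)-\inf\theta]$. At a descent step, Lemma 2.2(2) for the new center gives $w^+\le E(b,x)+\frac t2\|a-b\|^2\le v+w$. Hence $\Psi^+\le\Psi-v\le\Psi-w$. Together with (5.2), this shows that every iteration reduces $\Psi$ by at least $(1-\kappa)^2w^2/(2\Lambda)$.

Weak duality and (5.1) give $\Psi\le9w/\kappa$. So $\Psi^+\le\Psi-\beta\Psi^2$ with $\beta:=\kappa^2(1-\kappa)^2/(162\Lambda)$. Thus $1/\Psi$ grows by at least $\beta$ per iteration while $\Psi>0$, and $\Psi\le1/(\beta k)$ at iteration $k+1$. Now use (5.1) and $w\le\Psi$. ∎

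In the next statement the models are as in Theorem 4.4, and $f_{\rm up}$ includes the costs of the flows $b$. The hidden constants depend only on $\kappa$ and, in (2), on $\varepsilon$.

**Corollary 5.2.** (1) *On $\mathcal N(2,L)$ we have $m=6L+3$ and $\varepsilon_L=\Theta(m^{-2})$. Under (H1), or under (H2) with $\Gamma=2$, Algorithm 2.1 needs $\Omega(2^{m/6}/m)$ passes to reach $\gamma_{\rm rel}\le\varepsilon_L$. Methods (B) and (C) need $O(m^2)$ iterations. For the complete model, the least number of passes over all stepsize sequences is $\Omega(R^2/\log R)$ and $O(R^2\log^2R)$.*

(2) *Fix $\varepsilon\in(0,\varepsilon_1]$. On $\mathcal N(R,1)$, under (H1), the least number of passes needed to reach $\gamma_{\rm rel}\le\varepsilon$ over all stepsize sequences is $\Theta(R^2)$. Method (A) attains this order.*

**Proof.** The lower bounds follow from Theorem 4.4. The proof of Lemma 3.1 also applies to (B) and (C), so all bundle sets lie in $[0,\frac12]^m$. Since $f_{\rm low}\ge m/3$, Theorem 5.1 gives $\gamma_{\rm rel}=O(\Lambda/(mk))$, which yields the upper bounds. ∎

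**Remark 5.3.** These networks are also easy for the flow deviation (Frank–Wolfe) method [6] started from $z$. Its iterates stay in $P$, where the curvature constant of the network cost satisfies $C_f\le4m$. By [9, Thm. 2], after $k\ge2$ iterations some iterate has duality gap at most $6.75\,C_f/(k+2)$. Hence this method too reaches the accuracy of Corollary 5.2(1) in $O(m^2)$ iterations.

## 6 Implementation issues

The stepsize rule [11, Proc. 7.1] at most doubles $t$, so it satisfies (H2) with $\Gamma=2$ for every cutting-plane model. With at most 30 loops per iteration, as in [11], there is an oracle call at least once in every 31 passes. Our lower bounds then apply to oracle calls as well. With unlimited looping they apply only to the number of subproblems.

The proof of Theorem 4.4 bounds $f_*-f_{\rm low}$. A better primal recovery scheme therefore cannot make the test (1.3) hold earlier. We do not claim that the recovered flows are poor.

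The lower bounds do not cover:

- the approximate solution of the $\sigma$-subproblem in [11, Sect. 4.2], which was used in the experiments there;
- tie-breaking rules that destroy the symmetry of the rings;
- runs that both discard the first cut and raise the stepsize by factors comparable to $R^2$ in a single step.

Our constants are not optimized, and the bounds make no prediction for the test problems of [11].

Within these limits, no rule for the scalar stepsize makes AL polynomial in $m$ and $1/\varepsilon$ on the ring networks, whereas weighting the prox term by the squared capacities does.
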